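# Finite Variance Suffices for $T^{-2}$ Regret in Online A-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear model from $T$ adaptively chosen measurements whose noise variances are unequal and unknown. When the covariates form a basis of $\mathbb R^d$, Fontaine, Perrault, Valko and Perchet proved an $O(\log^2T/T^2)$ regret bound for the A-optimality criterion under sub-Gaussian noise. Later work removed one logarithm. We show that finite variances are enough to bring the mean squared error itself within $O(T^{-2})$ of that of the oracle design. This holds although the oracle design cannot be learned at that rate: soft clipping of the observations saves more variance than misallocation costs. The bound depends on the noise through a single tail radius, and a lower bound matches it up to absolute constants for well-conditioned covariates. With more than $d$ covariates no such compensation is possible. Under $q\in(2,4]$ moments the worst-case rate is then $T^{-2+2/q}$, up to a logarithmic factor.

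## 1 Introduction and related work

When measurements are expensive, the precision of an estimator depends on where they are taken. A-optimal design chooses the measurements in a linear model so as to minimize the mean squared error of least squares. The best choice depends on the noise level of each experiment, which usually has to be learned while the budget is being spent. This is hardest for responses such as incomes or insurance claims. Their variance may be finite while their fourth moment is not, and estimates of the variance then converge slowly.

Fontaine et al. (2021) formulated the online problem for $K$ covariates in $\mathbb R^d$, extending the work of Antos et al. (2010) and Carpentier et al. (2011) on the estimation of several means. Their main theorem concerns $K=d$ and sub-Gaussian noise, and bounds the regret by $O(\log^2T/T^2)$. For $K>d$ they give an upper bound $O(T^{-5/4}\log T)$ and a lower bound of order $T^{-3/2}$.

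After a rescaling, their criterion for $K=d$ is one of those studied in multi-group mean estimation. For it, Aznag et al. (2025) and Wei et al. (2025) obtain $O(\log T/T^2)$ under sub-Gaussian noise, and the former also cover exponential distributions. These are the best earlier bounds that we know of. Lower bounds for multi-group criteria are studied by Aznag et al. (2023, 2026). For two groups with finite kurtosis, Zhao (2023) approaches the exponent $2$ with high probability.

All these upper bounds require at least four moments. They also control a function of the sample counts which, as Zhao (2023) points out, need not be the mean squared error when sampling is adaptive. For treatment effects, the true error is controlled up to logarithmic factors by Neopane et al. (2025) and Noarov et al. (2025), under bounded outcomes.

We prove the following.

- For $K=d$, a single algorithm has mean squared error at most that of the oracle design plus $O(T^{-2})$, for **every** noise distribution with finite variance (Theorem 1 and Corollary 1). With four moments, it also achieves $O(T^{-2})$ for the criterion of Fontaine et al.
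- Accurate allocation cannot explain this result, since under the same assumption the worst-case regret for that criterion is of order at least $1/T$ (Proposition 1).
- For well-conditioned covariates, our bound is optimal in $T$, in $d$ and in the tail radius (Theorem 2).
- For $K>d$, the number of moments does determine the rate (Theorems 3 and 4).

Several of our tools are borrowed. Soft truncation follows Catoni (2012), and the one-step correction of a pilot estimate is in the spirit of Lee and Valiant (2022). Gupta et al. (2023) observed, for deviation bounds, that Catoni's estimator improves when part of the variance lies far from the mean. Splitting the sample at the design stage appears in Li and Owen (2023), and cyclic splitting into uncorrelated parts in Avramidis and Wilson (1993). Pre-sampling from rough variance estimates is used by Fontaine et al. (2021). What is new here is that one functional of the noise governs both the cost of learning the design and the gain from clipping, and that the gain can be made the larger of the two.

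## 2 Setting and description of the problem

### 2.1 The model and the noise

The covariates $X_1,\dots,X_K$ span $\mathbb R^d$. The $i$-th query of $X_k$ returns
$$Y_{k,i}=\mu_k+\varepsilon_{k,i},\qquad \mu_k=X_k^\top\beta^\star .$$
The noise variables are independent. For each $k$ they are copies of a centered variable $\varepsilon_k$ with unknown law and unknown variance $\sigma_k^2\in(0,\infty)$. We write $Z_k=\varepsilon_k/\sigma_k$.

A procedure makes $T$ adaptive, possibly randomized, queries and returns an estimate $\hat\beta$. Let $T_k$ be the number of queries of $X_k$, and let $p_T=(T_k/T)_k$.

**Definition 1.** For $M\ge1$ and $\eta>0$, the noise satisfies $\mathbf A(M,\eta)$ if $\mathbb E[Z_k^2\mathbf 1\{|Z_k|>M\}]\le\eta$ for all $k$.

We call $M$ the tail radius. By dominated convergence, for every $\eta>0$, any noise with finite variances satisfies $\mathbf A(M,\eta)$ for some $M$.

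### 2.2 Definition of the regrets

For $p$ in the simplex, let $\Omega(p)=\sum_kp_kX_kX_k^\top/\sigma_k^2$ and $L(p)=\operatorname{Tr}\Omega(p)^{-1}$, with $L(p)=\infty$ if $\Omega(p)$ is singular. Let $p^\star$ minimize $L$ and put $L^\star=L(p^\star)$. Up to rounding, an oracle that knows the variances and uses weighted least squares has mean squared error $L^\star/T$.

**Definition 2.** The design regret and the estimation regret are
$$R_{\rm des}(T)=\frac{\mathbb EL(p_T)-L^\star}{T},\qquad R_{\rm est}(T)=\mathbb E\|\hat\beta-\beta^\star\|^2-\frac{L^\star}{T}.$$

Fontaine et al. (2021) take the mean squared error as their objective and bound $R_{\rm des}$. The two regrets agree for a deterministic design followed by least squares with the true weights. In general they differ, and $R_{\rm est}$ can be negative.

Until Section 5 we assume $K=d$. Let $\mathbb X_0$ have rows $X_k^\top$, let $\Gamma=\mathbb X_0\mathbb X_0^\top$, and put $a_k=\sqrt{(\Gamma^{-1})_{kk}}$. Then
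$$L(p)=\sum_k\frac{a_k^2\sigma_k^2}{p_k},\qquad L^\star=\Big(\sum_ka_k\sigma_k\Big)^2,\qquad p_k^\star=\frac{a_k\sigma_k}{\sqrt{L^\star}}.$$
Let $\rho$ be the largest eigenvalue of the matrix with entries $(\Gamma^{-1})_{kl}/(a_ka_l)$, so that
$$\|\mathbb X_0^{-1}e\|^2=e^\top\Gamma^{-1}e\le\rho\sum_ka_k^2e_k^2\qquad(e\in\mathbb R^d).\tag{1}$$
We have $1\le\rho\le\min\{d,\operatorname{cond}\Gamma\}$, and $\rho=1$ for orthogonal covariates. We write $p^\star_{\min}=\min_kp^\star_k$.

## 3 A limit on learning the design

A natural first attempt is to plug robust variance estimates into an existing algorithm. The next result shows that no such modification keeps the design regret at order $T^{-2}$.

**Proposition 1.** *Let $X_1,X_2$ be the canonical basis of $\mathbb R^2$, and let $q\in[2,4]$, $\eta\in(0,1]$ and $T\ge1/\eta$. For every procedure there is an instance satisfying $\mathbf A(1,\eta)$, with variances in $[1,2]$ and $\mathbb E|Z_k|^q\le3$, on which*
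$$R_{\rm des}(T)\ge c\,\eta^2\,T^{-3+4/q},$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix C.1. For every $q<4$ this rate is slower than $T^{-2}$. For $q=2$ it is of the same order as the oracle's whole error. The loss must therefore be recovered by the estimator.

## 4 A clipped cross-fitted algorithm

### 4.1 Description of the algorithm

The budget is split into three folds, indexed by $f$ modulo $3$. Each fold holds one stream of observations $Y^f_{k,1},Y^f_{k,2},\dots$ per covariate. The final sample sizes and the clipping parameters of fold $f$ are computed from fold $f+1$. We clip with
$$\psi_\tau(x)=\frac{\tau x}{\sqrt{\tau^2+x^2}}.$$
The *standard deviation of a block* is the square root of its unbiased sample variance.

**Algorithm 1.** The inputs are $T\ge d$, a block length $\ell\ge4$ and an integer $J$. Set $r=\lceil3\log T\rceil$, $m=(2r+1)\ell$ and $N=\lfloor T/3\rfloor-d$.

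1. *Pre-sampling, in each fold.* For each $k$, draw $2r+1$ blocks of length $\ell$. Let $\bar\sigma_k$ be the median of their standard deviations and $\bar\mu_k$ the median of their means. Set $p_k^o=a_k\bar\sigma_k/\sum_la_l\bar\sigma_l$.

2. *Tuning, in each fold.* For each $k$, draw $J$ new blocks of length $\ell_k=\lfloor Np_k^o/(54J)\rfloor$. Let $\hat\sigma_k$ be the average of their standard deviations, projected onto $[2\bar\sigma_k/3,\,2\bar\sigma_k]$. Let $\hat c_k$ be the average of their means, projected onto $[\bar\mu_k-2\bar\sigma_k,\,\bar\mu_k+2\bar\sigma_k]$. Set
$$\hat p_k=\frac{a_k\hat\sigma_k}{\sum_la_l\hat\sigma_l},\qquad \hat n_k=\lceil N\hat p_k\rceil,\qquad \hat\tau_k=\hat\sigma_k\sqrt{N\hat p_k/J}.$$

3. *Completion.* Take $(\hat n_k,\hat c_k,\hat\tau_k)$ from fold $f+1$. Extend stream $k$ of fold $f$ to total length $\hat n_k$, and compute
$$\hat\mu_k^f=\hat c_k+\frac1{\hat n_k}\sum_{i=1}^{\hat n_k}\psi_{\hat\tau_k}\big(Y^f_{k,i}-\hat c_k\big).$$

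4. Return $\hat\beta=\mathbb X_0^{-1}\hat\mu$, where $\hat\mu=(\hat\mu^1+\hat\mu^2+\hat\mu^3)/3$.

The algorithm *aborts* if $6dm>T$, if some $\bar\sigma_k=0$, if some $\ell_k<4$, or if some stream already exceeds its target length at the start of step 3. It then makes sure that each covariate has been sampled at least once, and takes the sample means for $\hat\mu$.

Steps 1 and 2 use at most $T/2+T/54$ queries, and $\sum_k\hat n_k\le T/3$ in each fold, so the budget is respected. Leftover queries are spent arbitrarily and ignored.

### 4.2 Concentration of the standard deviations and effect of clipping

In this subsection we drop the index $k$. The central quantity is
$$\delta(h)=\mathbb E\frac{Z^4}{h+Z^2},\qquad h>0.$$
The function $\delta$ is nonincreasing and $h\delta(h)$ is nondecreasing. Under $\mathbf A(M,\eta)$,
$$\frac1{h+1}\le\delta(h)\le\frac{M^2}h+\eta,\qquad \tfrac12\mathbb E\min(Z^4,hZ^2)\le h\delta(h)\le\mathbb E\min(Z^4,hZ^2).\tag{2}$$
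The first inequality is Jensen's, and the others follow from pointwise bounds.

This quantity controls the error made in estimating $\sigma$.

**Lemma 1.** *Let $s$ be the standard deviation of a block of length $\ell\ge4$, and let $\bar s$ be the average of $J$ independent copies of $s$. Then*
$$\mathbb E(s/\sigma-1)^2\le12\,\delta(\ell),\qquad \mathbb E(\bar s/\sigma-1)^2\le\frac{12\,\delta(\ell)}J+36\,\delta(\ell)^2 .$$

It also measures the variance that clipping removes. For a centering error $u$, define
$$b(u,\tau)=u+\mathbb E\psi_\tau(\varepsilon-u),\qquad v(u,\tau)=\operatorname{Var}\psi_\tau(\varepsilon-u).$$

**Lemma 2.** *Assume $\mathbf A(M,\eta)$, $|u|\le4\sigma$ and $h/81\le\tau^2/\sigma^2\le81h$. Then $v\le\sigma^2$ and, for an absolute constant $C$,*
$$v\le\sigma^2\Big(1-\frac{\delta(h)}{1296}\Big)+2u^2,\qquad |b|+|\tau\partial_\tau b|+\sigma|\partial_ub|\le C\sigma\Big(\frac Mh+\sqrt{\frac{\eta\,\delta(h)}h}\Big).$$

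Both lemmas are proved in Appendix A.

### 4.3 Analysis of the regret

The two lemmas suggest how to tune the algorithm. For a stream of length $n$, take $h=n/J$. Relative to the oracle's error, clipping gains a fixed multiple of $\delta(h)$. Misallocation costs a multiple of $\delta(h)/J+\delta(h)^2$, and the bias costs a multiple of $J\rho\eta\,\delta(h)$ plus a term of order $1/n$. If $J$ is large and $\rho\eta$ is small, the gain should therefore absorb every term of order $\delta(h)$, however slowly $\delta$ decays.

Our main theorem makes this precise. It involves the truncated kurtosis
$$\kappa_k(T)=\mathbb E\min\big(Z_k^4,\;Tp_k^\star Z_k^2\big).$$

**Theorem 1.** *There are absolute constants $J\in\mathbb N$ and $\eta_0,c,C>0$ with the following property. Let $K=d$ and $T\ge2$, and assume $\mathbf A(M,\eta_0/\rho)$. If $\ell\ge CM^2$ and $Tp^\star_{\min}\ge Cd\ell\log T$, then Algorithm 1 satisfies*
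$$R_{\rm est}(T)\le\frac{L^\star}{T^2}\Big(C\rho\,dM^2-c\sum_{k=1}^d\kappa_k(T)\Big),\qquad R_{\rm des}(T)\le\frac{CL^\star}{T^2}\sum_{k=1}^d\kappa_k(T).$$

The proof is in Appendix B. Letting $\ell$ grow slowly removes the need to know anything about the noise.

**Corollary 1.** *Run Algorithm 1 with this $J$ and with $\ell=4+\lceil\log T\rceil$. For every basis and all noise laws with finite positive variances,*
$$\mathbb E\|\hat\beta-\beta^\star\|^2\le\frac{L^\star}T+O(T^{-2}).$$
*If all fourth moments are finite, then also $R_{\rm des}(T)=O(T^{-2})$. If one of them is infinite, then $T^2R_{\rm est}(T)\to-\infty$.*

*Proof.* Some $M$ satisfies $\mathbf A(M,\eta_0/\rho)$, and the conditions of Theorem 1 then hold for all large $T$. By monotone convergence, $\kappa_k(T)$ increases to $\mathbb EZ_k^4$. ∎

In particular, for sub-Gaussian noise we recover Theorem 2 of Fontaine et al. (2021) without its factor $\log^2T$. The next result shows that the term $dM^2$ is necessary, even for bounded noise and arbitrary estimators.

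**Theorem 2.** *There are absolute constants $M_0,c>0$ with the following property. Fix $d\ge2$, a basis of $\mathbb R^d$, $M\ge M_0$, and a procedure for each horizon. For all large $T$ there is an instance with $|Z_k|\le M$ almost surely and $p^\star_{\min}\ge c/d$ on which*
$$R_{\rm est}(T)\ge c\,\frac{dM^2L^\star}{T^2}.$$

The proof is in Appendix C.2. Theorems 1 and 2 match up to the factor $\rho$.

## 5 Discussion and extension to $K>d$

### 5.1 Why the case $K>d$ differs

For a basis, the cost of misallocation is quadratic in the errors on the standard deviations, and this is why clipping can offset it. When $K>d$, the procedure may have to choose between covariates that carry the same information. The cost of a wrong choice is then linear in the difference of their variances.

### 5.2 An upper bound and a lower bound

**Theorem 3.** *Let $q\in(2,4]$ and $\alpha=1-2/q$, and assume $\mathbb E|Z_k|^q\le H$ for all $k$. There is a procedure, using $q$ and $H$, such that*
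$$R_{\rm est}(T)\le CH\,\frac{L^\star}T\Big[\Big(\frac{K\log T}T\Big)^{\alpha}+\frac K{\sqrt T}\Big]+\frac K{T^3}\sum_k\sigma_k^2 .$$
*Here $C$ is an absolute constant, and $T$ exceeds a threshold that depends only on $q$, $H$, $K$ and $L^\star/\min_k\sigma_k^2$.*

**Theorem 4.** *Let $d=1$, $K=2$ and $X_1=X_2=1$, and let $q\in[2,4]$ and $\eta\in(0,1]$. There is $M=M(\eta)$ such that, for all large $T$ and every procedure, some instance satisfying $\mathbf A(M,\eta)$, with variances in $[1,2]$ and $\mathbb E|Z_k|^q\le4$, has*
$$R_{\rm est}(T)\ge c\,\eta\,T^{-2+2/q},$$
*where $c>0$ is an absolute constant.*

Both proofs are in Appendix D. The case $q=2$ of Theorem 4 shows that Theorem 1 can fail as soon as one redundant covariate is added.

## 6 Conclusion

For a basis of covariates, finite variances suffice for an $O(T^{-2})$ estimation regret, even where the design regret is of order $1/T$. With more covariates, the worst-case rate depends on the number of moments. We leave open whether the factor $\rho$ in Theorem 1 and the logarithm in Theorem 3 can be removed. Our constants are far from optimized, and we make no claim about performance at small budgets.

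## Appendix A. Concentration arguments

### A.1 Proof of Lemma 1

By scaling, take $\sigma=1$. Let $Z_1,\dots,Z_\ell$ be the noise variables of the block, and write $\delta=\delta(\ell)$. Split $Z_i^2=U_i+W_i$, where
$$U_i=\frac{\ell Z_i^2}{\ell+Z_i^2},\qquad W_i=\frac{Z_i^4}{\ell+Z_i^2}.$$
Then $s^2-1=x_1+x_2$, with
$$x_1=\frac1\ell\sum_i(U_i-\mathbb EU_i)-\frac1{\ell(\ell-1)}\sum_{i\ne j}Z_iZ_j,\qquad x_2=\frac1\ell\sum_i(W_i-\mathbb EW_i).$$
The two terms of $x_1$ are uncorrelated. The first has variance at most $\mathbb EU_1^2/\ell\le\delta$. The second has variance $2/(\ell(\ell-1))\le1/(\ell+1)\le\delta$. Hence $\mathbb Ex_1^2\le2\delta$. Also $\mathbb E|x_2|\le2\delta$.

Considering which of $|x_1|$ and $|x_2|$ is larger, we get
$$(s-1)^2\le\min\{(s^2-1)^2,\,|s^2-1|\}\le4x_1^2+2|x_2|.$$
This proves the first bound.

Since $\mathbb Es^2=1$, we have $1-\mathbb Es=\frac12\mathbb E(s-1)^2\in[0,6\delta]$. Moreover $\operatorname{Var}s\le12\delta$. The bias–variance decomposition of $\bar s$ gives the second bound. ∎

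### A.2 Proof of Lemma 2

For $j\in\{3,4\}$ let $H_j(x)=|x|^j/(\tau^2+x^2)$. This function increases with $|x|$ and satisfies $H_j(2x)\le2^jH_j(x)$. Therefore
$$H_j(x+y)\le2^j\big(H_j(x)+H_j(y)\big).\tag{3}$$

*Variance.* The function $\psi_\tau$ is 1-Lipschitz, so $v\le\sigma^2$. Next, $\psi_\tau(x)^2=x^2-H_4(x)$, and (3) gives $H_4(\varepsilon-u)\ge H_4(\varepsilon)/16-u^2$. Thus
$$v\le\sigma^2+u^2-\mathbb EH_4(\varepsilon-u)\le\sigma^2+2u^2-\frac{\sigma^2}{16}\,\delta(\tau^2/\sigma^2).$$
It remains to use $\delta(\tau^2/\sigma^2)\ge\delta(81h)\ge\delta(h)/81$.

*Bias.* Put $\chi(x)=x-\psi_\tau(x)$, so that $b=-\mathbb E\chi(\varepsilon-u)$. With $w=\tau/\sqrt{\tau^2+x^2}\in(0,1]$,
$$|\chi|=|x|(1-w)\le H_3(x),\qquad |\tau\partial_\tau\chi|=wH_3(x),\qquad 0\le\partial_x\chi=1-w^3\le\frac{2x^2}{\tau^2}.$$
Since $H_3(x)\le|x|$, we may differentiate under the expectation. Using (3) and the ranges of $u$ and $\tau$, we obtain
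$$|b|+|\tau\partial_\tau b|+\sigma|\partial_ub|\le C\sigma\Big(\mathbb E\frac{|Z|^3}{h+Z^2}+\frac1h\Big).$$
The event $\{|Z|\le M\}$ contributes at most $M/h$ to the last expectation. By Cauchy–Schwarz, its complement contributes at most
$$\Big(\mathbb E\frac{Z^4}{h+Z^2}\Big)^{1/2}\Big(\mathbb E\frac{Z^2\mathbf 1\{|Z|>M\}}{h+Z^2}\Big)^{1/2}\le\sqrt{\frac{\eta\,\delta(h)}h}.$$
As $M\ge1$, the lemma follows. ∎

## Appendix B. Proof of Theorem 1

We write
$$p_k=p_k^\star,\quad n_k=Np_k,\quad h_k=n_k/J,\quad \delta_k=\delta_k(h_k),\quad \eta=\eta_0/\rho,\quad \Lambda=L^\star/N,\quad D=\sum_kp_k\delta_k,$$
where $\delta_k(\cdot)$ is the function $\delta$ associated with $Z_k$. Note that $a_k^2\sigma_k^2=L^\star p_k^2$.

The constants $J$ and $\eta_0\le1/1296$ are chosen in Step 7. Until then, $C$ denotes absolute constants that **do not depend on $J$ or $\eta_0$**. Once $J$ and $\eta_0$ are fixed, a large enough constant in the hypotheses of the theorem ensures that, for all $k$,
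$$\ell\ge M^2/\eta_0,\qquad h_k\ge M^2/\eta_0,\qquad 18\,dm\le n_k,\qquad T\ge10d.\tag{4}$$
We may regard the $3d$ streams as independent infinite sequences drawn in advance.

**Step 1: failure of the pre-sampling.** Call a pre-sampling block of stream $k$ *bad* if its standard deviation is outside $[\sigma_k/2,3\sigma_k/2]$, or if its mean is outside $[\mu_k-\sigma_k,\mu_k+\sigma_k]$. By Lemma 1, (2) and (4), this has probability at most $48\delta_k(\ell)+1/\ell\le1/12$.

Let $G^f$ be the event that every stream of fold $f$ has at most $r$ bad blocks, and let $G=G^1\cap G^2\cap G^3$.

Fix one noise variable $\varepsilon^f_{k,i}$. On $G^c$, some stream has at least $r$ bad blocks that do not contain this variable. The latter event is independent of $\varepsilon_{k,i}^f$ and has probability at most $3d\cdot2^{2r+1}12^{-r}\le6dT^{-3}$. Hence
$$\mathbb P(G^c)\le6dT^{-3},\qquad \mathbb E[(\varepsilon^f_{k,i})^2\mathbf 1_{G^c}]\le6dT^{-3}\sigma_k^2.$$

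The output $\hat\mu_k$ always lies in the convex hull of the observations of $X_k$. Indeed, $\hat c_k$ lies between $\bar\mu_k$ and a sample mean, and $c+\psi_\tau(y-c)$ lies between $c$ and $y$. So $(\hat\mu_k-\mu_k)^2\le\sum_f\sum_{i\le T}(\varepsilon_{k,i}^f)^2$, and (1) yields
$$\mathbb E\big[\|\hat\beta-\beta^\star\|^2\mathbf 1_{G^c}\big]\le18\rho dL^\star/T^2.\tag{5}$$

**Step 2: the tuning parameters.** On $G^f$, the medians of fold $f$ satisfy $\bar\sigma_k/\sigma_k\in[1/2,3/2]$ and $|\bar\mu_k-\mu_k|\le\sigma_k$. Hence $p_k^o/p_k\in[1/3,3]$, and
$$\ell_k\ge h_k/324\ge4,\qquad m+J\ell_k\le n_k/9.\tag{6}$$
The two projection intervals contain $\sigma_k$ and $\mu_k$ respectively.

In fold $f$, define $\xi_k=\hat\sigma_k/\sigma_k-1$ and $u_k=\hat c_k-\mu_k$ on $G^f$, and set $\xi_k=u_k=0$ outside $G^f$. These are functions of fold $f$ alone, and they satisfy $1+\xi_k\in[1/3,3]$ and $|u_k|\le4\sigma_k$. Put $\bar\xi=\sum_kp_k\xi_k$ and $\tau_k^\star=\sigma_k\sqrt{h_k}$. From now on we define, on the whole probability space,
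$$\hat c_k=\mu_k+u_k,\qquad\hat p_k=p_k\frac{1+\xi_k}{1+\bar\xi},\qquad \hat n_k=\lceil N\hat p_k\rceil,\qquad \hat\tau_k=\tau_k^\star\frac{(1+\xi_k)^{3/2}}{(1+\bar\xi)^{1/2}}.$$
Both $\hat p_k/p_k$ and $\hat\tau_k/\tau_k^\star$ lie in $[1/9,9]$. In particular, Lemma 2 applies with $h=h_k$.

Let $\tilde\beta$ be the estimator obtained from steps 3 and 4 of Algorithm 1 with these parameters. By (4) and (6), the algorithm does not abort on $G$, and there $\hat\beta=\tilde\beta$. In view of (5), it suffices to bound the risk of $\tilde\beta$.

Let $x_k^2=\mathbb E[\xi_k^2+u_k^2/\sigma_k^2]$. Given the pre-sampling, the tuning blocks are i.i.d., and on $G^f$ the projections can only reduce the errors. By (2), (4) and (6),
$$\delta_k(\ell_k)\le324\,\delta_k,\qquad \frac1{J\ell_k}\le\frac{648\,\delta_k}J,\qquad \delta_k\le2\eta_0.$$
Lemma 1 therefore gives $x_k^2\le C(1/J+\eta_0)\delta_k$. Thus
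$$\Xi^2:=\sum_kp_kx_k^2\le C(1/J+\eta_0)D.\tag{7}$$

**Step 3: decomposition of the risk.** For random vectors, write $\langle y,z\rangle=\mathbb E[y^\top\Gamma^{-1}z]$ and $\|y\|_*^2=\langle y,y\rangle$. Let $b^f$ be the vector with coordinates $b_k(u_k,\hat\tau_k)$, computed from the parameters of fold $f$.

The error of fold $f$ is $\hat\mu^f-\mu=b^{f+1}+w^f$. Given the other two folds, the coordinates of $w^f$ are independent, and $w_k^f$ is an average of $\hat n_k$ centered i.i.d. terms of variance $v_k(u_k,\hat\tau_k)$. Here the parameters are those of fold $f+1$.

The vectors $w^{f+1}$, $b^{f+1}$ and $b^{f+2}$ do not depend on fold $f$, so they are orthogonal to $w^f$. Any two of the three folds are cyclically adjacent, so $w^1,w^2,w^3$ are pairwise orthogonal. Writing $w=w^1$ and $b=b^1$, we obtain by symmetry
$$\mathbb E\|\tilde\beta-\beta^\star\|^2\le\tfrac13\|w\|_*^2+\tfrac23\langle w,b\rangle+\|b\|_*^2.\tag{8}$$

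**Step 4: the variance.** Since $p$ and $\hat p$ both sum to one,
$$\sum_k\frac{p_k^2}{\hat p_k}-1=\sum_k\frac{(\hat p_k-p_k)^2}{\hat p_k}=\sum_k\frac{p_k(\xi_k-\bar\xi)^2}{(1+\xi_k)(1+\bar\xi)}\le9\sum_kp_k\xi_k^2.\tag{9}$$
Let $c_0=1/(9\cdot1296)$. By Lemma 2 and (9),
$$\|w\|_*^2=\mathbb E\sum_k\frac{a_k^2v_k}{\hat n_k}\le\Lambda\,\mathbb E\sum_k\frac{p_k^2}{\hat p_k}\Big(1-\frac{\delta_k}{1296}+\frac{2u_k^2}{\sigma_k^2}\Big)\le\Lambda\big(1-c_0D+18\,\Xi^2\big).\tag{10}$$
From $v_k\le\sigma_k^2$ we also get $\|w\|_*^2\le9\Lambda$.

**Step 5: the bias.** Put
$$\gamma_k=\frac M{h_k}+\sqrt{\frac{\eta\delta_k}{h_k}},\qquad g_k=\sqrt{n_k}\,\gamma_k,\qquad B^2=\sum_kp_kg_k^2.$$
Then $a_k^2\sigma_k^2\gamma_k^2=\Lambda p_kg_k^2$ and $g_k^2\le2J^2M^2/n_k+2J\eta\delta_k$. Lemma 2 and (1) give
$$\|b\|_*^2\le C\Lambda\rho B^2,\qquad \rho B^2\le\frac{2J^2\rho dM^2}N+2J\eta_0D.\tag{11}$$

**Step 6: the cross term.** We claim that
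$$\langle w,b\rangle\le C\Lambda\sqrt\rho\,B\,\Xi.\tag{12}$$
With the parameters of fold 1, define
$$b_k^\circ=b_k\big(u_k,\;\tau_k^\star(1+\xi_k)^{3/2}\big),\qquad b_k^\star=b_k(0,\tau_k^\star).$$
The derivative bounds of Lemma 2 give
$$|b_k-b_k^\circ|\le C\sigma_k\gamma_k|\bar\xi|,\qquad a_k^2\,\mathbb E(b_k^\circ-b_k^\star)^2\le C\Lambda p_kg_k^2x_k^2.\tag{13}$$
Split $w=w'+w''$, where $w'_k$ collects the first $m$ terms of the sum defining $w_k$. Since $b^\star$ is deterministic and $w$ is centered,
$$\langle w,b\rangle=\langle w,b-b^\circ\rangle+\langle w',b^\circ-b^\star\rangle+\langle w'',b^\circ-b^\star\rangle.$$

For the first term, $\mathbb E\bar\xi^2\le\Xi^2$, so (1) and (13) give $\|b-b^\circ\|_*^2\le C\Lambda\rho B^2\Xi^2$. We conclude by Cauchy–Schwarz and $\|w\|_*^2\le9\Lambda$.

For the second term, (4) gives
$$\|w'\|_*^2\le\sum_k\frac{81\,m\,a_k^2\sigma_k^2}{n_k^2}=\frac{81\Lambda dm}N\le C\Lambda p^\star_{\min}.$$
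Since $x_k^2\le\Xi^2/p^\star_{\min}$, (1) and (13) give $\|b^\circ-b^\star\|_*^2\le C\Lambda\rho B^2\Xi^2/p^\star_{\min}$. Cauchy–Schwarz applies again.

For the third term, condition on fold 2, on all pre-sampling data of fold 1, and on the whole stream $k$ of fold 1. This determines $b_k^\circ$, while $w_l''$ remains centered for every $l\ne k$. Only the diagonal of $\Gamma^{-1}$ therefore contributes. As $a_k^2\,\mathbb E(w_k'')^2\le9\Lambda p_k$,
$$\langle w'',b^\circ-b^\star\rangle=\sum_ka_k^2\,\mathbb E[w_k''(b_k^\circ-b_k^\star)]\le C\Lambda\sum_kp_kg_kx_k\le C\Lambda B\,\Xi.$$
This proves (12).

**Step 7: the estimation regret.** Insert (10), (11) and (12) into (8). Then use $2\sqrt\rho B\,\Xi\le\rho B^2+\Xi^2$ and (7). For a constant $C_1$ independent of $J$ and $\eta_0$, we obtain
$$\mathbb E\|\tilde\beta-\beta^\star\|^2\le\frac{L^\star}{3N}\Big[1-\Big(c_0-\frac{C_1}J-C_1J\eta_0\Big)D+\frac{C_1J^2\rho dM^2}N\Big].$$
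Choose $J\ge4C_1/c_0$, and then $\eta_0\le\min\{1/1296,\;c_0/(4C_1J)\}$. The factor multiplying $D$ in parentheses is now at least $c_0/2$.

Since $T-5d\le3N\le T$ and $T\ge10d$,
$$\frac1T\le\frac1{3N}\le\frac1T\Big(1+\frac{10d}T\Big).\tag{14}$$
Since $h_k\le Tp_k$, (2) gives $D\ge\sum_kp_k\delta_k(Tp_k)\ge\sum_k\kappa_k(T)/(2T)$. Together with (5), this proves the bound on $R_{\rm est}$.

**Step 8: the design regret.** On $G$ we have $T_k\ge\sum_f\hat n_k^f$, and hence $1/T_k\le\frac19\sum_f1/\hat n_k^f$. Outside $G$ we have $T_k\ge1$. By (9) and Step 1,
$$\frac{\mathbb EL(p_T)}T=\mathbb E\sum_k\frac{a_k^2\sigma_k^2}{T_k}\le\frac{L^\star}{3N}(1+9\,\Xi^2)+\frac{6dL^\star}{T^3}.$$
By (7) and (2), $\Xi^2\le CD\le C(J/N)\sum_k\kappa_k(T)$. Also, (2) gives $\kappa_k(T)\ge1/2$, so $d\le2\sum_k\kappa_k(T)$. The bound on $R_{\rm des}$ now follows from (14). ∎

## Appendix C. Proofs of the lower bounds for $K=d$

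### C.1 Proof of Proposition 1

Take $\beta^\star=0$, $\lambda=1/(2T)$ and $\Delta=\frac\eta2T^{-1+2/q}$. In instance 0, both noise variables are uniform on $\{\pm1\}$. In instance 1, the first is multiplied by $x=\sqrt{1+\Delta/\lambda}$ with probability $\lambda$, so that $\sigma_1^2=1+\Delta$.

In instance 1,
$$\mathbb E[Z_1^2\mathbf 1\{|Z_1|>1\}]\le\lambda+\Delta\le\eta,\qquad \mathbb E|Z_1|^q\le1+2\lambda+2\lambda^{1-q/2}\Delta^{q/2}\le3.$$
So both instances are admissible.

The two experiments can be coupled to agree with probability at least $1-T\lambda=1/2$. Their values of $p_1^\star$ differ by $\Delta/(2(1+\sigma_1)^2)\ge\Delta/12$. On one of them, therefore, $\mathbb E(p_{T,1}-p_1^\star)^2\ge\frac18(\Delta/12)^2$. The result follows from
$$L(p)-L^\star=L^\star\sum_k\frac{(p_k-p_k^\star)^2}{p_k}\ge(p_1-p_1^\star)^2.\qquad∎$$

### C.2 Proof of Theorem 2

We use twice the integration by parts behind the weighted van Trees inequality (Gill and Levit, 1995). The prior is an exponential tilt of the classical squared-cosine prior (Bickel, 1981).

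**The instances.** Let $W$ be a large absolute constant, chosen at the end. Put $\omega=\pi/W$, $M_0^2=3e^W$ and $Q=e^W/M^2\le1/3$. Let $y_1,\dots,y_d$ be independent, with density $e^{-y}\sin^2(\omega y)/A$ on $[0,W]$, where $A$ is the normalizing constant.

Set $\theta_k=\log Q-y_k$, and let $a_kY_k$ be Bernoulli with mean $g(\theta_k)$, where $g(\theta)=e^\theta/(1+e^\theta)$. Since the covariates form a basis, this defines an instance. Write
$$V_k=g'(\theta_k),\qquad v_k=\sqrt{V_k}=a_k\sigma_k,\qquad S=\sum_kv_k,\qquad p_k=v_k/S.$$
Then $p=p^\star$ and $L^\star=S^2\le d^2Q$. Moreover,
$$|Z_k|\le e^{-\theta_k/2}\le M,\qquad \tfrac9{16}e^{\theta_k}\le V_k\le e^{\theta_k},\qquad v_k'\ge\frac{v_k}4,\qquad p_k\ge p_0:=\frac{e^{-W/2}}{2d},$$
where $v_k'$ is the derivative of $v_k$ in $\theta_k$.

Let $r_T$ be the prior average of $R_{\rm est}(T)$. We will show that $\liminf T^2r_T\ge d^3/4$. This suffices, because $d^3\ge e^{-W}dM^2L^\star$. We may restrict attention to a subsequence along which $T^2r_T$ is bounded above and tends to its lower limit.

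**Two identities.** Given the data and the randomization of the procedure, the $\theta_k$ are independent. The posterior density $f_k$ of $\theta_k$ and its derivative vanish at both ends of the support, and
$$-(\log f_k)''=T_kV_k+\varphi_k,\qquad \varphi_k=\frac{2\omega^2}{\sin^2(\omega y_k)}.$$
Let $U_k=(\log f_k)'(\theta_k)$, and let $\partial_k$ denote differentiation in $\theta_k$. If $F$ is a function of $\theta$ and the data that is smooth in $\theta$, integration by parts gives
$$\mathbb E[FU_k]=-\mathbb E[\partial_kF],\qquad \mathbb E[FU_k^2]=\mathbb E\big[\partial_k^2F+F\,(T_kV_k+\varphi_k)\big].\tag{15}$$

**From the risk to the allocation.** Put $z_k=T_k/T$ and $t_k=\max(z_k,p_0)$. Let $\mathbf e=\mathbb X_0(\hat\beta-\beta^\star)$, and let $\nu$ have coordinates $\nu_k=U_k/(a_kTt_k)$. We have
$$\|\hat\beta-\beta^\star\|^2=\mathbf e^\top\Gamma^{-1}\mathbf e\ge2\,\mathbf e^\top\Gamma^{-1}\nu-\nu^\top\Gamma^{-1}\nu.$$
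Now $\partial_l\mathbf e_k=-\mathbf 1\{k=l\}V_k/a_k$, and the $U_k$ are conditionally independent and centered. So (15) yields
$$T\,\mathbb E\|\hat\beta-\beta^\star\|^2\ge\sum_k\mathbb E\Big[\frac{V_k(2t_k-z_k)}{t_k^2}-\frac{\varphi_k}{Tt_k^2}\Big].$$
Set $F_k=v_k-St_k$. Since $\sum_kz_k=1$,
$$\sum_k\frac{V_k(2t_k-z_k)}{t_k^2}-S^2=\sum_k\Big[\frac{F_k^2}{t_k}+(t_k-z_k)\Big(\frac{V_k}{t_k^2}-S^2\Big)\Big].$$
The last product is nonnegative, because $t_k>z_k$ implies $t_k=p_0\le p_k$. Hence
$$T^2r_T\ge\sum_k\Big(T\,\mathbb E\frac{F_k^2}{t_k}-\mathbb E\frac{\varphi_k}{t_k^2}\Big).\tag{16}$$
The variable $\varphi_k$ is integrable and $t_k\in[p_0,1]$. Along our subsequence, (16) therefore forces $\mathbb EF_k^2\to0$. It follows that $t_k-p_k\to0$ in probability, and that $\mathbb E[\varphi_k/t_k^2]\to\mathbb E[\varphi_k/p_k^2]$.

**The allocation error.** Let $\lambda=v_k'(1-p_k)/(p_k^2V_k)$, a smooth function of $\theta$ on a compact set. We have
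$$TF_k^2/t_k\ge-2F_k\lambda U_k-\lambda^2t_kU_k^2/T.$$
Apply (15), with $\partial_kF_k=v_k'(1-t_k)$ and $z_k\le t_k$, and pass to the limit:
$$\liminf T\,\mathbb E\frac{F_k^2}{t_k}\ge\mathbb E\big[2\lambda v_k'(1-p_k)-\lambda^2p_k^2V_k\big]\ge\frac1{16}\mathbb E\frac{(1-p_k)^2}{p_k^2}.$$
Let $S_k=S-v_k$, which is independent of $\theta_k$. Then $(1-p_k)^2/p_k^2=S_k^2/V_k$ and $1/p_k^2\le2+2S_k^2/V_k$. So the lower limit of the $k$-th term of (16) is at least
$$\mathbb E[S_k^2]\;\mathbb E\frac{1/16-2\varphi_k}{V_k}-2\,\mathbb E\varphi_k.\tag{17}$$

**Choice of $W$.** As $W\to\infty$, dominated convergence gives $A/\omega^2\to2$, $\mathbb E\varphi_k\to1$ and $\mathbb Ee^{-y_k/2}\to8/27$. Also $\mathbb Ee^{y_k}=W/(2A)$ and $\mathbb E[\varphi_ke^{y_k}]=2\omega^2W/A$. Thus
$$Q\,\mathbb E\frac{1/16-2\varphi_k}{V_k}\ge\frac WA\Big(\frac1{32}-8\omega^2\Big)\longrightarrow\infty.$$
Fix $W$ so that the right side is at least $125$, $\mathbb E\varphi_k\le2$, and $\frac34\mathbb Ee^{-y_k/2}\ge\frac15$.

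Then $\mathbb Ev_l\ge\sqrt Q/5$ for all $l$, so $\mathbb ES_k^2\ge(d-1)^2Q/25$. Hence (17) is at least $5(d-1)^2-4\ge d^2/4$. Summing over $k$ completes the proof. ∎

## Appendix D. Analysis of the case $K>d$

### D.1 Proof of Theorem 3

We apply optimism to a formulation of the design problem that is linear in the standard deviations, in the manner of Elfving (1952).

**Unbiased weights.** Let $\mathcal W$ be the compact set of families $(W_k)_{k\le K}$ in $\mathbb R^d$ with $\sum_kW_kX_k^\top=I_d$ and $\max_k\|W_k\|\le T$.

The family $W_k^\star=p_k^\star\,\Omega(p^\star)^{-1}X_k/\sigma_k^2$ satisfies the linear constraint. By Cauchy–Schwarz,
$$\Big(\sum_k\sigma_k\|W_k^\star\|\Big)^2\le\sum_k\frac{p_k^\star\|\Omega(p^\star)^{-1}X_k\|^2}{\sigma_k^2}=L^\star.\tag{18}$$
In particular, $W^\star\in\mathcal W$ when $T^2\ge L^\star/\min_k\sigma_k^2$.

**Confidence bounds.** We use the following guarantee for the median of means (Bubeck et al., 2013, Lemma 2). Let $s\in(1,2]$ and $\zeta\le1/2$, and take $n\ge C\log(1/\zeta)$ i.i.d. variables whose centered absolute moment of order $s$ is at most $v$. With probability at least $1-\zeta$, the estimator errs by at most $Cv^{1/s}(\log(1/\zeta)/n)^{1-1/s}$.

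Apply this with $s=q/2$ and $\zeta=T^{-6}$ to the variables $(Y_{k,2i}-Y_{k,2i-1})^2/2$. They have mean $\sigma_k^2$, and we may take $v=CH\sigma_k^q$. This gives an estimate $\hat\sigma_{k,n}^2$ from the first $n$ observations of $X_k$.

Let $n_0=\lceil\sqrt T\rceil$ and $\epsilon_n=CH(\log T/n)^\alpha$. For $T$ large, there is an event $E$ of probability at least $1-KT^{-5}$ on which
$$|\hat\sigma^2_{k,n}/\sigma_k^2-1|\le\epsilon_n\le\tfrac12\qquad\text{for all }k\text{ and all }n_0\le n\le T.$$
On $E$, the lower bounds $\tilde\sigma^2_{k,n}=\hat\sigma^2_{k,n}/(1+\epsilon_n)$ satisfy $1\le\sigma_k^2/\tilde\sigma_{k,n}^2\le1+4\epsilon_n$.

**The procedure.** Sample each covariate $n_0$ times, and then run $I=\lfloor(T-Kn_0)/(n_0+K)\rfloor$ batches. Before batch $j$, let $N_{jk}$ be the number of observations of $X_k$, and put $\tilde\sigma_k=\tilde\sigma_{k,N_{jk}}$. The batch proceeds as follows.

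1. Choose $W\in\mathcal W$ minimizing $\tilde S=\sum_k\tilde\sigma_k\|W_k\|$.
2. Set $p_{jk}=\tilde\sigma_k\|W_k\|/\tilde S$, or $p_{jk}=1/K$ if $\tilde S=0$.
3. Draw $n_{jk}=\lfloor n_0p_{jk}\rfloor+1$ new observations of $X_k$, with average $\bar Y_{jk}$, and set $\hat\beta_j=\sum_kW_k\bar Y_{jk}$.

The output $\hat\beta$ is the average of the $\hat\beta_j$.

**The risk.** The vectors $\hat\beta_j-\beta^\star$ are martingale differences. Their conditional second moments are $\mathcal V_j=\sum_k\sigma_k^2\|W_k\|^2/n_{jk}$, so the risk equals $I^{-2}\sum_j\mathbb E\mathcal V_j$.

We always have $\mathcal V_j\le T^2\sum_k\sigma_k^2$. Hence $E^c$ contributes at most $KT^{-3}\sum_k\sigma_k^2$.

On $E$, (18) gives $\tilde S^2\le L^\star$, and therefore
$$\mathcal V_j\le\frac{\tilde S^2}{n_0}\sum_kp_{jk}\frac{\sigma_k^2}{\tilde\sigma_k^2}\le\frac{L^\star}{n_0}+\frac{4L^\star}{n_0^2}\sum_kn_{jk}\,\epsilon_{N_{jk}}.$$
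Since $n_{jk}\le2N_{jk}$ and $\alpha\le1/2$, concavity gives
$$\sum_{j,k}n_{jk}\,\epsilon_{N_{jk}}\le2\sum_k\sum_{n\le T_k}\epsilon_n\le CH\,T\Big(\frac{K\log T}T\Big)^\alpha.$$
So $E$ contributes at most
$$\frac{L^\star}{In_0}+\frac{CHL^\star T}{(In_0)^2}\Big(\frac{K\log T}T\Big)^\alpha.$$
Finally, $In_0\ge T-5K\sqrt T$, which proves the theorem. ∎

### D.2 Proof of Theorem 4

**The instances.** Set
$$\epsilon=10^{-4},\qquad t_0=10^{-7}\eta\,T^{-1+2/q},\qquad \lambda_0=\frac1{4e\epsilon^2T},\qquad x=\sqrt{t_0/\lambda_0}.$$
For $|\beta|\le1/x$, let $\lambda(\beta)=\lambda_0e^{x\beta}$ and $t=x^2\lambda(\beta)\in[t_0/e,\,et_0]$.

A covariate of intensity $\lambda$ returns $G+xP$, where $G\sim\mathcal N(\beta-x\lambda,1)$ and $P\sim\mathrm{Poisson}(\lambda)$ are independent. This response has mean $\beta$ and variance $1+x^2\lambda$. One of the two covariates, chosen uniformly at random, has intensity $\lambda(\beta)$. The other, called *bad*, has intensity $(1+\epsilon)\lambda(\beta)$. Thus $L^\star=1+t$.

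For large $T$ both intensities are at most $1$. Then $\mathbb E|P-\lambda|^q\le2\lambda+3\lambda^2\le5\lambda$, and since $\lambda_0\ge1/T$,
$$\mathbb E|x(P-\lambda)|^q\le10e\,t_0^{q/2}T^{q/2-1}\le10e\cdot10^{-7q/2}.$$
Minkowski's inequality gives $\mathbb E|Z_k|^q\le4$. Moreover, for a standard normal $G_0$,
$$\mathbb E[Z_k^2\mathbf 1\{|Z_k|>M\}]\le4\,\mathbb E[G_0^2\mathbf 1\{|G_0|>M/2\}]+8et_0.$$
This is at most $\eta$ for a suitable $M(\eta)$, so all the instances are admissible.

**The bad covariate is often sampled.** We reveal the pair $(G,P)$ at every query, which can only help the procedure. For fixed $\beta$, the Kullback–Leibler divergence between the two laws of this pair is at most $2\epsilon^2\lambda(\beta)$, in either direction.

The two possible labelings therefore give experiments with divergence at most $2e\epsilon^2\lambda_0T=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over the labelings, the number $T_{\rm bad}$ of queries of the bad covariate satisfies $\mathbb E[T_{\rm bad}\mid\beta]\ge T/4$.

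**The resulting loss of information.** The Fisher information about $\beta$ in one query of the good covariate is $\mathcal I(t)=(1-t)^2+t$. For the bad covariate it is $\mathcal I((1+\epsilon)t)\le\mathcal I(t)-\epsilon t/2$. Scores of successive queries are martingale differences, so their informations add.

Give $\beta$ the prior density $x\cos^2(\pi x\beta/2)$, whose Fisher information is $\pi^2x^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the inverse of the sum of the prior information and the average information of the experiment. Applying it to each labeling, and then using Jensen's inequality, we find that the Bayes risk is at least $1/(Ty)$, where
$$y=1-\mathbb Et+\mathbb Et^2-\frac\epsilon8\,\mathbb Et+\frac{\pi^2x^2}T.$$
Since $1/y\ge2-y$ and $\mathbb EL^\star=1+\mathbb Et$, the prior average of $T\,R_{\rm est}(T)$ is at least
$$\frac\epsilon8\,\mathbb Et-\mathbb Et^2-\frac{\pi^2x^2}T\ge t_0\Big(\frac\epsilon{8e}-e^2t_0-4e\pi^2\epsilon^2\Big)\ge\frac{\epsilon\,t_0}{50}.$$
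Some instance attains at least this average, which proves the theorem. ∎
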